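# Global Convergence of Noninvasive Adaptive Control for Certain Harmonically Forced Structures via Strong Minimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the adaptive controller proposed by Li and Dankowicz for control-based continuation can extinguish the excitation on which it relies. In general it can, even when the sought periodic orbit is persistently exciting. We show that it cannot when the plant is a controllable, damped linear structure that carries one polynomial spring of degree at least three and is forced at that spring by a single sinusoid. The eigenvalues of the structure clamped at the spring are assumed to be simple and to satisfy a nonresonance condition, which is automatic for one and two degrees of freedom. For every linearly independent polynomial regressor that contains the true model, and with any periodic orbit as reference, the state and the parameter estimate converge exponentially from all initial conditions. A semiglobal version holds for nearby references. The proof rests on a result of independent interest: these equations, in any dimension and at every nonzero forcing amplitude, are strongly minimal and have no algebraic solutions. In particular, no state-dependent polynomial measurement of any motion obeys an algebraic differential equation of reduced order.

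**Keywords:** Control-based continuation · Model reference adaptive control · Strong minimality

## 1 Introduction

Control-based continuation locates stable and unstable periodic orbits of an experiment by adjusting a reference signal $r$ until the steady-state control input vanishes [1]. It requires the closed loop to settle on a response that is determined by $r$ alone. Li and Dankowicz [2] obtain this from a model-reference adaptive design, provided that a regressor $Q(t,q(t))$ is persistently exciting along the closed-loop trajectory. Since that hypothesis cannot be checked in advance, they suggest testing $Q(t,r(t))$ instead.

This test leaves a question that is particular to their design. The feedback does not make $q$ follow $r$ until the parameters have been learned. A wrong estimate could therefore steer the plant onto a motion along which the estimation error is invisible, and so perpetuate itself. We show by example that such *false steady states* exist even when the test is passed. Can they occur in the forced structures for which the method is intended?

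Earlier work on excitation does not decide this. The results of Boyd and Sastry [3] and Lin and Kanellakopoulos [4] concern loops that track a prescribed signal whether or not the parameters converge. Rezaee and Renson [5] avoid the excitation hypothesis with a different noninvasive controller, which need not identify the parameters. In open loop, Boullé et al. [6] prove that either no input or almost every input identifies an analytic model, and Shumaylov et al. [7] derive identifiability from chaos. Neither criterion applies to a specified periodic orbit. Moreover, excitation along that orbit would not suffice here.

In this paper, we exclude false steady states for damped structures with one polynomial spring, under assumptions (A1)–(A3) below. A false steady state would force a polynomial measurement of the sought orbit to satisfy a differential equation of reduced order. We rule this out by proving that the equations of motion are strongly minimal and have no algebraic solutions.

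The closest precedents for this algebraic statement are planar. Odani [8] proved that the van der Pol limit cycle is not algebraic, and Demina [9] classified invariant surfaces of the forced Duffing oscillator using Puiseux series. Strong minimality is known for the first Painlevé equation [10] and for certain Liénard equations [11]. In arbitrary order, it has been proved for generic equations [12, 13]. Our result holds in arbitrary order, under explicit conditions on the coefficients, and covers every solution.

Section 2 defines the model class and states the results. Section 3 deduces closed-loop convergence from the algebraic theorem, which is proved in Section 4. Section 5 gives examples, and Section 6 lists what remains open.

## 2 Problem formulation

### 2.1 Model class

As in [2], consider

$$\dot q=Aq+b\big(u+\theta^{\mathsf T}Q(t,q)+\sigma\big),\qquad q\in\mathbb R^n,\quad n\ge2,\tag{1}$$

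where $A$ is Hurwitz and $\theta\in\mathbb R^m$ is unknown. Let $\sigma=a\cos\omega t$ with $a\ne0$ and $\omega>0$. The components of $Q$ are polynomials in $q$, $\cos\omega t$, and $\sin\omega t$ that are linearly independent as functions of $(t,q)$. Their number and degrees are arbitrary.

The following assumptions concern the true plant and are not used by the controller.

**(A1)** $Aq+b\,\theta^{\mathsf T}Q(t,q)=A_0q-b\,p(h^{\mathsf T}q)$ for a real matrix $A_0$, a real vector $h$, and a real polynomial $p$ of degree $d\ge3$.

**(A2)** The dynamic stiffness has the form

$$Z(s):=\frac1{h^{\mathsf T}(s\mathbb I-A_0)^{-1}b}=s^2+cs+k_0-\sum_{j=1}^{n-2}\frac{\beta_j}{s-\lambda_j},$$

with $\beta_j\ne0$ and distinct $\lambda_j$ in the open left half-plane. It is dissipative: $\operatorname{Im}Z(\mathrm i\nu)>0$ for all $\nu>0$. In particular, $c\ge0$.

**(A3)** With $\lambda_{n-1}=\mathrm i\omega$ and $\lambda_n=-\mathrm i\omega$, we have $(\lambda_i-\lambda_j)/(\lambda_l-\lambda_j)\notin\mathbb Q$ for all distinct $i,j,l$.

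Section 5 interprets these conditions for mechanical structures.

### 2.2 Control design and false steady states

Let $r$ be a continuously differentiable reference whose period $T$ is a multiple of $2\pi/\omega$. In terms of $v=x_m+r$, where $x_m$ is the reference state of [2], the controller reads

$$\begin{aligned}u&=-\hat\theta^{\mathsf T}\big(Q(t,q)-Q(t,r)\big),\\ \dot v&=Av+b\big(\hat\theta^{\mathsf T}Q(t,r)+\sigma\big),\\ \dot{\hat\theta}&=-\Gamma\,e^{\mathsf T}Pb\,Q(t,q).\end{aligned}\tag{2}$$

Here $e=v-q$, $\Gamma>0$, and $PA+A^{\mathsf T}P=-S$ with $P$ and $S$ positive definite. With $\tilde\theta=\hat\theta-\theta$ and $V=e^{\mathsf T}Pe+\|\tilde\theta\|^2/\Gamma$, it follows that

$$\dot e=Ae+b\,\tilde\theta^{\mathsf T}Q(t,q),\qquad \dot V=-e^{\mathsf T}Se.\tag{3}$$

For constant $\hat\theta$, let $v_{\hat\theta}$ denote the unique periodic solution of the equation for $v$. We call $\hat\theta\ne\theta$ a *false steady state* if

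$$(\hat\theta-\theta)^{\mathsf T}Q\big(t,v_{\hat\theta}(t)\big)\equiv0.\tag{4}$$

In that case, $q=v=v_{\hat\theta}$ solves the closed-loop equations, and the estimate is never corrected.

As an example outside (A1), consider

$$\ddot x+\dot x+x=u+\theta(x^2+\dot x^2-1)+\cos t .$$

For $u=0$, the substitution $x=1/\theta+\xi$ gives $\ddot\xi+\dot\xi-\xi=\theta(\xi^2+\dot\xi^2-1)+\cos t$. For small $\theta\neq0$, the implicit function theorem yields a periodic orbit with $x=1/\theta+O(1)$. The scalar regressor is positive along this orbit, and hence persistently exciting. Nevertheless, with this orbit as reference, $\hat\theta=0$ is a false steady state, since $v_0=(\sin t,\cos t)^{\mathsf T}$.

### 2.3 Main results

**Theorem 1.** *Assume (A1)–(A3). Let $q^*$ be any $T$-periodic solution of (1) with $u=0$, and apply the controller (2) with any $\Gamma$ and $S$ as above.*

*(i) If $r=q^*$, then $q-q^*$, $e$, $\tilde\theta$, and $u$ tend to zero exponentially from every initial condition.*

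*(ii) For every $\rho>0$ there is an $\varepsilon>0$, independent of $\Gamma$ and $S$, with the following property. If $\|r-q^*\|_\infty<\varepsilon$ and $\Gamma V(0)\le\rho^2$, then $q-v_\theta$, $e$, and $\tilde\theta$ tend to zero exponentially, and $Q(t,q(t))$ is persistently exciting for large $t$.*

With the initialization $e(0)=0$ of [2], part (ii) allows any $q(0)$ and asks only that $\|\tilde\theta(0)\|\le\rho$. It applies to all Fourier truncations of $q^*$ of sufficiently high order.

For the second result, let $z=\mathrm e^{\mathrm i\omega t}$, and regard $\mathbb K=\mathbb C(z)$ as a differential field with derivation $D=\mathrm d/\mathrm dt$. A solution may lie in any differential field extension, such as a field of meromorphic germs.

**Theorem 2.** *Assume (A1)–(A3), and let $q$ be any solution of (1) with $u=0$.*

*(a) The components of $q$ are algebraically independent over $\mathbb K$.*

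*(b) If $q$ lies in an extension of a differential field $\mathbb L\supseteq\mathbb K$, then $\mathbb L(q)$ has transcendence degree $0$ or $n$ over $\mathbb L$.*

Property (b) is called *strong minimality*.

**Corollary.** *In the setting of Theorem 2, let $G$ be a nonconstant polynomial in $n$ variables over $\mathbb K$. Then $G(q)$ lies in no differential field of transcendence degree less than $n$ over $\mathbb K$. Thus it satisfies no algebraic differential equation over $\mathbb K$ of order less than $n$.*

Indeed, suppose that the differential field $\mathbb L$ generated by $G(q)$ over $\mathbb K$ has transcendence degree less than $n$. By (a), $q$ is not algebraic over $\mathbb L$. By (b), its components are algebraically independent over $\mathbb L$, which contradicts $G(q)\in\mathbb L$.

## 3 Closed-loop convergence

In this section, we deduce Theorem 1 from Theorem 2.

### 3.1 Lyapunov analysis

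For unit vectors $\varphi$ and $\varrho\ge0$, define

$$\Psi(r,\varphi,\varrho)=\int_0^T\big(\varphi^{\mathsf T}Q(t,v_{\theta+\varrho\varphi}(t))\big)^2\,\mathrm dt .$$

Suppose that $\Psi>0$ for all $\varphi$ and all $\varrho\in[0,\rho]$. This says that $Q(t,v_\theta)$ is persistently exciting and that no false steady state lies within distance $\rho$ of $\theta$. A standard argument then gives the conclusions of part (ii).

By (3), a solution with $\Gamma V(0)\le\rho^2$ has bounded $e$ and $\|\tilde\theta\|\le\rho$. Since $A$ is Hurwitz, $v$ and $q$ are also bounded. Through every limit point of the states at times $jT$ passes a solution that is bounded on $\mathbb R$ and has constant $V$. Along it, $e\equiv0$, $\hat\theta$ is constant, $q=v=v_{\hat\theta}$, and (4) holds. Hence $\hat\theta=\theta$, and the original solution converges to the periodic solution $(v,e,\tilde\theta)=(v_\theta,0,0)$.

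The linearization about this periodic solution is block triangular. One diagonal block is $A$, and the other is

$$\dot e=Ae+b\,\tilde\theta^{\mathsf T}Q(t,v_\theta),\qquad \dot{\tilde\theta}=-\Gamma e^{\mathsf T}Pb\,Q(t,v_\theta).$$

The same limit argument, using $\Psi(r,\varphi,0)>0$, shows that all solutions of this linear periodic system tend to zero. All Floquet multipliers therefore lie inside the unit circle, and convergence is exponential. Since $q-v_\theta\to0$, the signal $Q(t,q(t))$ is persistently exciting for large $t$.

### 3.2 Persistent excitation

Now let $r=q^*$, so that $v_\theta=q^*$. Theorem 2(a) gives $\Psi(q^*,\varphi,0)>0$.

Suppose that $\hat\theta$ is a false steady state, and write $v=v_{\hat\theta}$, which is real analytic. By (A2), the transfer function $1/Z$ has degree $n$, so $(A_0,b,h)$ is a minimal realization. By (A1), the range of $A-A_0$ lies in the span of $b$, so $(A,b)$ is also controllable. In controller canonical coordinates, therefore, $v=(\xi,\dot\xi,\dots,\xi^{(n-1)})$.

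Equation (4) is now a nontrivial algebraic differential equation for $\xi$ of order less than $n$. The differential field generated by $v$ over $\mathbb K$ thus has transcendence degree less than $n$. By (2), it contains $\hat\theta^{\mathsf T}Q(t,q^*)$. The Corollary shows that the polynomial $\hat\theta^{\mathsf T}Q(t,\cdot)$ does not depend on the state. Consequently,

$$\hat\theta^{\mathsf T}Q(t,q^*)=\hat\theta^{\mathsf T}Q(t,v)=\theta^{\mathsf T}Q(t,v),$$

and $v$ solves the uncontrolled system. But then (4) contradicts Theorem 2(a).

We conclude that $\Psi(q^*,\varphi,\varrho)>0$ for all $\varphi$ and $\varrho\ge0$, which proves part (i). The function $\Psi$ is continuous, and $(\varphi,\varrho)$ ranges over a compact set when $\varrho\le\rho$. Positivity therefore persists for $r$ near $q^*$, which proves part (ii). ∎

## 4 Algebraic independence and strong minimality

In this section, we prove Theorem 2. We use the Newton–Puiseux theorem, and the fact that derivations extend uniquely to algebraic extensions in characteristic zero. For a Puiseux series in descending powers, $\deg$ denotes the leading exponent.

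### 4.1 Normal form

Minimal realizations of $1/Z$ are similar. After absorbing $k_0x$ into $p$, so that $k_0=0$, and scaling the state by a complex constant, we may write the system as

$$\dot x=y,\qquad \dot y+cy+p(x)=f:=\sum_{j=1}^n\zeta_j,\qquad \dot\zeta_j=\lambda_j\zeta_j+\beta_jx,\tag{5}$$

with $p$ monic. The state is $(x,y,\zeta_1,\dots,\zeta_{n-2})$. The forcing is $\sigma=\zeta_{n-1}+\zeta_n$, where $\zeta_{n-1}$ and $\zeta_n$ are nonzero multiples of $z$ and $1/z$, and $\beta_{n-1}=\beta_n=0$.

On complex polynomials in $\zeta=(\zeta_1,\dots,\zeta_n)$, the derivation $D$ acts as $\Lambda+x\partial$, where

$$\Lambda=\sum_j\lambda_j\zeta_j\frac{\partial}{\partial\zeta_j},\qquad \partial=\sum_j\beta_j\frac{\partial}{\partial\zeta_j}.$$

Since the $\lambda_j$ are distinct, the forms $f,\Lambda f,\dots,\Lambda^{n-1}f$ span all linear forms. We write $\alpha=2/(d-1)$ and $\chi(s)=\prod_{j\le n-2}(s-\lambda_j)$.

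Let $\mathbb F=\mathbb L(q)$ have transcendence degree $\delta$ over $\mathbb L$. Put $\xi=\sum_{j\le n-2}\zeta_j/(\beta_j\chi'(\lambda_j))$, or $\xi=x$ if $n=2$. Then $\xi,\dots,\xi^{(n-3)}$ have the same linear span as $\zeta_1,\dots,\zeta_{n-2}$, and the next two derivatives add $x$ and $y$ in turn. Once a derivative of $\xi$ is algebraic over $\mathbb L$ and its predecessors, so are all later ones. Hence:

- If $\delta=n-1$, then $\zeta_1,\dots,\zeta_{n-2},x$ are algebraically independent over $\mathbb L$.
- If $\delta\le n-2$, then $\mathbb F$ is finite over $\mathbb L(\zeta)$.

Sections 4.2–4.5 exclude every $\delta<n$ when $\mathbb L=\mathbb K$. Sections 4.3 and 4.6 exclude $0<\delta<n$ for general $\mathbb L$.

### 4.2 Algebraic solutions

We first show that dissipation excludes $\delta=0$ when $\mathbb L=\mathbb K$. Suppose that $[\mathbb F:\mathbb K]=N<\infty$. All $N$ conjugates of $q$ solve (5).

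Expand $Y(x)=(-2\int_0^xp)^{1/2}$ at $x=\infty$. For even $d$, let $R(x)=x^{d-1}$. For odd $d$, let $R(x)=x^{d-1}+\kappa x^{(d-1)/2}$, with $\kappa$ chosen so that $R/Y$ has no $x^{-1}$ term. For even $d$, that term is absent automatically. The sum of $R(x)$ over the conjugates is a rational function $\Sigma(z)$. We compute the residues of $\Sigma\,\mathrm dt=\Sigma\,\mathrm dz/(\mathrm i\omega z)$.

*Finite times.* Expand a conjugate in $\tau=t-t_0$, and suppose that $x$ has leading exponent $-\nu<0$. Any unbounded $\zeta_j$ has leading exponent $1-\nu$, so $\ddot x$ must balance $x^d$. Thus $\nu=\alpha\le1$, and $f$ is bounded. Integrating $D(y^2-Y^2)=-2cy^2+2fy$ gives

$$y^2-Y^2=-\frac{4c}{d+3}\,xy+o(xy).$$

With the sign of $Y$ chosen so that $Y\sim y$, this yields $Y-y=\frac{2c}{d+3}x+o(x)$. Now write

$$R(x)=\frac RY\,\dot x+\frac RY\,(Y-y).$$

By the choice of $R$, the first term is the derivative of a Puiseux series and has no $\tau^{-1}$ term. Since $x^d/y\sim-\dot y/y\sim(\alpha+1)/\tau$, the coefficient of $\tau^{-1}$ in the second term is $2c(\alpha+1)/(d+3)\ge0$. Conjugates with bounded $x$ contribute nothing. All residues at $z\ne0,\infty$ are therefore nonnegative.

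*The points $z=0,\infty$.* On Puiseux series in $1/z$, we have $Dz^\nu=\mathrm i\omega\nu z^\nu$. For $j\le n-2$, the operator $D-\lambda_j$ is thus invertible, and

$$p(x)+Z(D)x=\sigma .$$

It follows that $\deg x=1/d$ and $p(x)+\mu_+x=\sigma+o(z^{1/d})$, where $\mu_\pm=Z(\pm\mathrm i\omega/d)$.

Let $X$ be the root of $p(X)+\mu_+X=\sigma$ with the same leading term as $x$. Then $x-X=o(z^{(2-d)/d})$, so $R(x)-R(X)=o(1)$. The $d$ roots arise from one another on multiplying $z^{1/d}$ by roots of unity. The constant term of $R(X)$ therefore equals that of the mean of $R$ over these roots. By Newton's identities, this mean is

$$\kappa_0-\frac{d-1}d\,\mu_+,$$

where $\kappa_0$ depends only on $p$. At $z=0$, the same holds with $\mu_-$.

The residues at $0$ and $\infty$ thus add up to

$$\frac N{\mathrm i\omega}\,\frac{d-1}d\,(\mu_+-\mu_-)=\frac{2N(d-1)}{d\,\omega}\operatorname{Im}Z(\mathrm i\omega/d)>0.$$

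This contradicts the residue theorem.

### 4.3 Invariant hypersurfaces

We next exclude $\delta=n-1$ for arbitrary $\mathbb L$. Expansion at $x=\infty$ is used for planar problems in [9].

Let $\mathbb E$ be the algebraic closure of $\mathbb L(\zeta)$. Extend $\Lambda$ and $\partial$ to $\mathbb E(x)$ so that $\Lambda=D$ and $\partial=0$ on $\mathbb L$, and both annihilate $x$. Then $y$ is algebraic over $\mathbb E(x)$, and each of its conjugates satisfies

$$yy_x+(\Lambda+x\partial)y+cy+p(x)=f.\tag{6}$$

At a pole with finite $x$, the term $yy_x$ would dominate all others. Hence $y$ is integral over $\mathbb E[x]$.

We also note that $\partial+\kappa$ is injective on $\mathbb E$ for $\kappa\in\mathbb C\setminus\{0\}$. Otherwise, taking a norm would produce a nonzero rational function of $\zeta_1,\dots,\zeta_{n-2}$ that is an eigenvector of $\partial$ with nonzero eigenvalue, although $\partial$ lowers degrees.

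*Expansion at infinity.* Dominant balance in (6) gives $y=\gamma x^g+\sum_{\nu<g}y_\nu x^\nu$, with $g=(d+1)/2$ and

$$g\gamma^2+1+\epsilon\,\partial\gamma=0,$$

where $\epsilon=1$ if $d=3$ and $\epsilon=0$ otherwise. It follows that $\gamma=\pm\gamma_0$, where $\gamma_0^2=-1/g$. Indeed, for $d=3$ any other value would put $(\gamma-\gamma_0)/(\gamma+\gamma_0)$ in the kernel of $\partial+4\gamma_0$.

The coefficient of $x^{g+\nu-1}$ in (6) expresses

$$\big(\gamma(g+\nu)+\epsilon\,\partial\big)y_\nu$$

as a complex polynomial in the earlier coefficients and their images under $\Lambda$ and $\partial$, plus $f$ when $\nu=1-g$. For $\nu>-g$, this operator is injective. Since $\partial f\in\mathbb C$, induction shows that $\gamma$ determines all $y_\nu$ with $\nu>-g$, and that

$$y_\nu\in\mathbb C\quad(\nu>1-g),\qquad y_{1-g}\in f/\gamma+\mathbb C.\tag{7}$$

*Reduction to a quadratic.* The mean $B$ of the conjugates of $y$ is a polynomial in $x$, and $B\in\mathbb C[x]$ by (7). Its coefficient of $x^{1-g}$ vanishes and $f\notin\mathbb C$, so the two signs of $\gamma$ occur equally often. The conjugates of $y-B$ therefore agree up to sign and $O(x^{-g})$, and those of $\Delta=(y-B)^2$ agree up to $O(1)$.

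The difference between $\Delta$ and the mean of its conjugates is thus integral over $\mathbb E[x]$ and bounded on every branch at infinity. It consequently lies in $\mathbb E$, so $\Delta\in\mathbb E[x]$. By (7),

$$\Delta=\Delta_0(x)+2fx+H,\qquad \Delta_0\in\mathbb C[x],\quad\deg\Delta_0=d+1,\quad H\in\mathbb E.$$

Since both signs of $\gamma$ occur, $\sqrt\Delta\notin\mathbb E(x)$. The part of (6) that is odd in $\sqrt\Delta$ gives

$$2(B'+c)\Delta+B\Delta_x+(\Lambda+x\partial)\Delta=0.$$

Its leading term forces $B=B_1x+B_0$. With $\kappa=2(B_1+c)$, the coefficients of $x^0$ and $x^1$ give, modulo $\mathbb C$,

$$(\Lambda+\kappa)H\equiv-2B_0f,\qquad \partial H\equiv-2(\Lambda+\kappa+B_1)f.\tag{8}$$

*Incompatibility.* The derivations $\partial_i=\sum_{j\le n-2}\beta_j\lambda_j^i\,\partial/\partial\zeta_j$ satisfy $\partial_0=\partial$ and $[\partial_i,\Lambda]=\partial_{i+1}$. Applying $\partial_i$ to the first congruence in (8) yields $\partial_{i+1}H\equiv-(\Lambda+\kappa)\partial_iH$. The linear combination of the $\partial_i$ with the coefficients of $\chi$ is zero. Hence

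$$\chi(-\Lambda-\kappa)\,(\Lambda+\kappa+B_1)\,f\in\mathbb C .$$

But $1,\zeta_1,\dots,\zeta_n$ are eigenvectors of $\Lambda$ with distinct eigenvalues. A nonzero polynomial of degree $n-1$ would thus vanish at $\lambda_1,\dots,\lambda_n$, which is impossible.

### 4.4 Expansions at large amplitude

Suppose from now on that $1\le\delta\le n-2$. Let $\mathbb L_0$ be either $\mathbb L$ or, when $\mathbb L=\mathbb K$, the field $\mathbb C$. In both cases, $\mathbb F$ is finite over $\mathbb L_0(\zeta)$. Let $k$ be its transcendence degree over $\mathbb L_0$.

The top-degree parts of the polynomial relations among $\zeta_1,\dots,\zeta_n$ over $\mathbb L_0$ define the cone at infinity $\mathcal C$, which has dimension $k$. Choose complex linear forms $\ell_1,\dots,\ell_k$ whose only common zero on $\mathcal C$ is the origin, as generic forms do. By the Nullstellensatz, for some $l$ there are identities

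$$\zeta_j^l=\sum_i\ell_iG_{ij}(\zeta)+G_j(\zeta)\tag{9}$$

in $\mathbb F$, with polynomials $G_{ij}$ and $G_j$ of degree less than $l$. Thus $\mathbb L_0[\zeta]$ is finite over $\mathbb L_0[\ell]$, and the $\ell_i$ form a transcendence basis.

Let $U_1,\dots,U_k$ be indeterminates, and let $w\in(0,1]$ be rational. A *$w$-expansion* is an $\mathbb L_0$-embedding of $\mathbb F$ into the Puiseux series in $1/s$ over the algebraic closure of $\mathbb L_0(U)$, such that

$$\ell_1\mapsto U_1s^w,\qquad \ell_j\mapsto U_js\quad(j\ge2).$$

The target field is algebraically closed, so these expansions realize all conjugates over $\mathbb L_0(\ell)$. In each of them,

$$D=D_0+\sum_j\frac{D\ell_j}{\ell_j}\,U_j\frac\partial{\partial U_j},\tag{10}$$

where $D_0$ extends $D|_{\mathbb L_0}$, annihilates the $U_j$, and acts coefficientwise. This holds because both sides agree on $\mathbb L_0(\ell)$.

We claim that in every $w$-expansion,

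$$\deg\zeta_j\le1,\qquad\deg x<1,\qquad D\text{ raises degrees by at most }1-w.\tag{11}$$

The first assertion follows by applying (9) to a $\zeta_j$ of largest degree. Next, let $\nu=\max(1,\deg x)$. Then $\deg D\ell_j\le\nu$, so by (10) the derivation $D$ raises degrees by at most $\nu-w$. If $\deg x\ge1$, then (5) gives

$$d\nu\le\nu+2(\nu-w)<3\nu,$$

contrary to $d\ge3$. This proves (11).

### 4.5 Turning points

Now let $\mathbb L=\mathbb K$ and $\mathbb L_0=\mathbb C$, so that $k=\delta+1\ge2$. We locate a simple zero of $f$ at infinity and show that the local equation there has no algebraic solution.

*A vanishing criterion.* Let $G$ be homogeneous of degree $j$, and suppose that $\deg G(\zeta)<j$ in every $w$-expansion. We claim that $G$ vanishes on $\mathcal C$ if $w=1$, and on $\mathcal C\cap\{\ell_1=0\}$ if $w<1$.

To see this, consider the characteristic equation $G^N+a_1G^{N-1}+\dots+a_N=0$ over $\mathbb C(\ell)$, in which $a_i\in\mathbb C[\ell]$. By (11) with $w=1$, the total degree of $a_i$ is at most $ij$. By hypothesis, its part of degree $ij$ is zero if $w=1$, and is divisible by $\ell_1$ if $w<1$. The part of degree $Nj$ of the characteristic equation vanishes on $\mathcal C$, which gives the claim.

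*Invariance of the cone.* Let $G$ be homogeneous of degree $j$ and vanish on $\mathcal C$. Some power of $G$ is the top-degree part of a relation, so $\deg G(\zeta)<j$ in every $1$-expansion. By (11), the same bound holds for $\Lambda G=DG-x\,\partial G$. Hence $\Lambda G$ vanishes on $\mathcal C$.

The ideal of $\mathcal C$ is therefore spanned by homogeneous eigenvectors of $\Lambda$. It follows that $\mathcal C$ is invariant under

$$\zeta_j\mapsto\mathrm e^{\psi(\lambda_j)}\zeta_j$$

for every $\mathbb Q$-linear map $\psi:\mathbb C\to\mathbb C$. In particular, each irreducible component is invariant under the flow $\zeta_j\mapsto\mathrm e^{\lambda_jt}\zeta_j$, $t\in\mathbb C$. If $f$ vanished on a component, so would every $\Lambda^if$, and the component would be the origin. We may thus choose $\ell_1=f$.

*A simple zero.* Since $k\ge2$, some point $\zeta^\circ\in\mathcal C$ has at least two nonzero coordinates. Regard the corresponding $\lambda_l$ as points in the rational vector space that they span. Their convex hull has an edge, and by (A3) this edge contains just two of them, say $\lambda_i$ and $\lambda_j$.

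Choose a rational-valued $\psi$ whose maximum $\psi_0$ on these points is attained exactly at $\lambda_i$ and $\lambda_j$. As $t\to+\infty$, the points with coordinates $\mathrm e^{t(\psi(\lambda_l)-\psi_0)}\zeta^\circ_l$ converge to a point of $\mathcal C$ whose nonzero coordinates are exactly the $i$th and $j$th. The flow carries it to a point where these two coordinates sum to zero. There, $f=0$ and $\Lambda f=(\lambda_i-\lambda_j)\zeta_i\ne0$.

*The local equation.* Take $w=2d/(3d-1)$. By the vanishing criterion, there is a $w$-expansion in which $\Lambda f=\phi s+\cdots$ with $\phi\ne0$. By (10) and (11),

$$D=\phi\,s^{1-w}\frac\partial{\partial U_1}+\text{terms that raise degrees by less than }1-w.$$

Since $\deg D\Lambda f\le1$, we have $\partial\phi/\partial U_1=0$.

Our choice of $w$ gives $w/d+2(1-w)=w$. If $\deg x>w/d$, then $x^d$ would dominate all other terms in $D^2x+cDx+p(x)=U_1s^w$. Hence $\deg x\le w/d$, and the coefficient $X$ of $s^{w/d}$ in $x$ satisfies

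$$\phi^2\,\frac{\partial^2X}{\partial U_1^2}+X^d=U_1 .$$

After rescaling, we obtain an algebraic function $X(U)$, over the algebraic closure of $\mathbb C(U_2,\dots,U_k)$, such that

$$X''+X^d=U.\tag{12}$$

For even $d$, equations of this type were studied by Shimomura [14]. We give a direct argument, valid for all $d\geq3$, that (12) has no algebraic solution.

At a finite pole, with $\tau=U-U_0$, dominant balance gives $X^{d-1}\sim-\alpha(\alpha+1)\tau^{-2}$. Integration gives $\frac12X'^2+\frac1{d+1}X^{d+1}=O(X)$. The derivative of $X^{-(d-1)/2}$ is therefore a constant times $1+O(\tau^{2+\alpha})$, and

$$X^{d-1}=-\alpha(\alpha+1)\tau^{-2}+o(1).$$

The sum of $X^{d-1}$ over the conjugates is thus a polynomial plus terms $-\alpha(\alpha+1)(U-U_0)^{-2}$. Its coefficient of $U^{-2}$ at infinity is a nonpositive rational number.

On the other hand, each conjugate satisfies $X\sim U^{1/d}$ at infinity, for some determination of the root. Hence

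$$X^{d-1}=(U-X'')^{(d-1)/d}=U^{(d-1)/d}+\frac{(d-1)^2}{d^3}\,U^{-2}+o(U^{-2}),$$

and the same coefficient is positive. This contradiction completes the proof of part (a).

### 4.6 Arbitrary coefficient fields

Finally, let $\mathbb L_0=\mathbb L$ be arbitrary, and fix a $1$-expansion. By (11), $D$ does not raise degrees. We show that this is incompatible with the variational equation of (5).

If $\deg f<1$, then $\Lambda^{i+1}f=D\Lambda^if-x\,\partial\Lambda^if$ would give $\deg\Lambda^if<1$ for all $i$, contrary to $\deg\ell_1=1$. Hence $\deg f=1$, and (5) gives $\deg x=1/d$. Put $\mu=\frac12\deg p'(x)>0$.

Adjoin $\ell_1,\dots,\ell_k$ to a transcendence basis of $\mathbb L$ over $\mathbb K$. The partial derivatives with respect to the resulting basis are derivations of $\mathbb F$ over $\mathbb K$. They act coefficientwise on the series, up to a factor $1/s$, and so do not raise degrees. By part (a), the differentials of the state components over $\mathbb K$ are linearly independent. Some finite $\mathbb F$-linear combination $\Theta_0$ of these partial derivatives therefore satisfies

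$$\Theta_0x=1,\qquad\Theta_0y=0,\qquad\Theta_0\zeta_j=0.$$

This derivation raises degrees by a bounded amount. Since $D$ does not raise degrees, the same bound holds for all the commutators $\Theta_{i+1}=D\Theta_i-\Theta_iD$. The numbers

$$\nu_i=\max\big(\mu+\deg\Theta_ix,\ \deg\Theta_iy\big)$$

are thus bounded above. However, (5) gives

$$\begin{aligned}\Theta_{i+1}x&=D\Theta_ix-\Theta_iy,\\ \Theta_{i+1}y&=(D+c)\Theta_iy+p'(x)\Theta_ix-\Theta_if,\\ \Theta_{i+1}\zeta_j&=(D-\lambda_j)\Theta_i\zeta_j-\beta_j\Theta_ix.\end{aligned}$$

Suppose that $\deg\Theta_i\zeta_j\le\nu_i$ for all $j$, as holds for $i=0$. Only two terms can contribute as much as $\nu_i+\mu$ to $\nu_{i+1}$, namely $\Theta_iy$ in the first line and $p'(x)\Theta_ix$ in the second. At least one of them does. Hence $\nu_{i+1}=\nu_i+\mu$, and the third line preserves the induction hypothesis. It follows that $\nu_i\to\infty$, a contradiction. Together with Section 4.3, this proves part (b). ∎

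## 5 Examples

Consider the structure

$$M\ddot\eta+C\dot\eta+K\eta=b_0\big(u+\sigma-p(b_0^{\mathsf T}\eta)\big),$$

with $M$, $C$, and $K$ symmetric and positive definite, and suppose that its linear part is controllable. By symmetry, it is then observable from $b_0^{\mathsf T}\eta$. After a positive rescaling of this output, $Z(s)\sim s^2$. The $\lambda_j$ with $j\le n-2$ are the eigenvalues of the structure under the constraint $b_0^{\mathsf T}\eta=0$, and lie in the open left half-plane. Positive definiteness of $C$ gives $\operatorname{Im}Z(\mathrm i\nu)>0$. Thus (A2) holds whenever these clamped eigenvalues are simple.

For one degree of freedom, (A3) is vacuous. Both theorems therefore cover the oscillator $\ddot x+0.1\dot x+x+0.04x^3=\sin\omega t$ of [2] at every frequency, including the folds, the unstable branch, and any subharmonic orbits. They continue to hold if any further monomials are added to its regressor.

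For two degrees of freedom, the line through $\lambda_1$ and $\lambda_2$ is either vertical or the real axis. It misses $\pm\mathrm i\omega$, so (A3) again holds at every frequency. In general, if no triple of clamped eigenvalues violates (A3), then at most $\binom{n-2}2$ frequencies are excluded, since a line through two of them meets the imaginary axis at most once.

Neither the damping nor the restriction to a single sinusoid can simply be dropped. The function $x=\cos t$ solves

$$\ddot x+c\dot x+\tfrac14x+x^3=\tfrac14\cos3t-c\sin t .$$

For $c=0$, this is an undamped oscillator driven by one sinusoid. For $c>0$, it is a damped oscillator driven by two. In both cases, $x^2+\dot x^2=1$, so Theorem 2(a) fails. If the regressor includes $1$, $x^2$, and $\dot x^2$, then with this orbit as reference, every $\tilde\theta\ne0$ for which $\tilde\theta^{\mathsf T}Q$ is a multiple of $x^2+\dot x^2-1$ gives a false steady state.

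## 6 Conclusion

Under (A1)–(A3), the excitation hypothesis of [2] follows from the dynamics, and the unmodified controller converges globally when the reference is any periodic orbit. The example in Section 2.2 shows that excitation along the orbit alone would not have been enough. Strong minimality supplies the missing information.

The results are qualitative. They give no lower bound on the level of excitation or the rate of convergence, both of which may be small for weak forcing or large regressors, and they do not address the outer Newton iteration on $r$. We do not know whether (A3) is necessary. Quadratic springs, nonlinear damping, and structures with several nonlinear elements also remain open.
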